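\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\A}{\mathbb{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sec}{\mathfrak{Z}}
\newcommand{\SR}{\mathrm{R}}
\newcommand{\SE}{\mathrm{S}}

\begin{document}

\title{Embedology without Stable Rank:\\ The Distortion of a Random Delay-Coordinate Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stable Takens theorem of Eftekhari, Yap, Wakin, and Rozell controls the distortion of a random delay-coordinate map when the stable rank of the system is large. That hypothesis calls for many more delays than Takens' $2d+1$, where $d$ is the dimension of the attractor, and one fixed point is enough to violate it. We prove a stable embedding theorem with no hypothesis on the stable rank. Let the attractor be a smooth compact manifold, let the short periodic orbits satisfy a generic nonresonance condition, and let the measurement function be a Gaussian polynomial of sufficiently high degree. For every number of delays $M\ge 2d+1$, the probability that the distortion exceeds $1/\epsilon$ is of order $\epsilon^{\min(M-2d,\,\beta)}$, where $\beta$ is given explicitly by the periodic orbits. The upper and lower bounds match up to system-dependent constants, except for one logarithm when $M-2d=\beta\ge2$. Measured against the distance between trajectory segments, the upper bound holds for all longer windows at once. With $L$ sensors the exponent is $\min(LM-2d,\,L\beta)$. A second theorem has explicit bounds and allows arbitrary measurement bases and strange attractors, subject to a covering bound. It requires only a portion of each secant matrix to have large stable rank, and it contains the earlier near-isometry estimate as a special case.
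\end{abstract}

\section{Introduction}

\subsection{Motivation and Contribution}

A state that cannot be measured directly can often be recovered from the recent history of one sensor. Takens~\cite{Takens} showed that $2d+1$ readings generically determine a state on a $d$-dimensional manifold, and Sauer, Yorke, and Casdagli~\cite{SYC} proved a version for almost every measurement function. Neither theorem says how far apart the readings of two given states are, which is what matters when the readings are noisy.

Eftekhari, Yap, Wakin, and Rozell~\cite{EYWR} gave such a guarantee for random measurement functions. Their hypothesis is that a quantity called the stable rank exceeds a large constant times $d$ times a logarithmic factor. The stable rank is at most the number of delays, so the theorem does not reach Takens' threshold. The stable rank is also at most $2$ for any system with a fixed point, whatever the sensors and the number of delays. For such a system the theorem gives no high-probability guarantee.

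This paper removes the hypothesis. For nonresonant dynamics and sufficiently rich families of measurement functions, we determine the power law that governs the distortion, for every number of delays from $2d+1$ on (Theorem~\ref{thm:main}). Fixed points and periodic orbits are allowed, and they enter the exponent through an explicit formula. The theorem covers several sensors, which addresses a question raised in~\cite{EYWR}. Its constants are not explicit, so Section~\ref{sec:ext} adds an explicit estimate for arbitrary bases that extends the one in~\cite{EYWR}. All proofs are in the appendices.

\subsection{Delay-Coordinate Maps and Their Distortion}

Except in Section~\ref{sec:ext}, the attractor $\A\subset\RR^N$ is a compact $C^\infty$ submanifold without boundary, of dimension $d\ge1$. The dynamics is a $C^\infty$ diffeomorphism $\phi$ of $\A$, such as the time-$T$ map of a flow, and we write $\psi=\phi^{-1}$. A measurement function $h:\A\to\RR$ defines the delay-coordinate map
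\[
F(x)=\big(h(x),\,h(\psi x),\,\dots,\,h(\psi^{M-1}x)\big)\in\RR^M .
\]
As in~\cite{EYWR}, its isometry constants are the best $\epsilon_l$ and $\epsilon_u$ for which
\begin{equation}\label{eq:iso}
\epsilon_l\le\frac{\|F(x)-F(y)\|^2}{M\,\|x-y\|^2}\le\epsilon_u\qquad\text{for all distinct }x,y\in\A .
\end{equation}
The \emph{distortion} of $F$ is $\sqrt{\epsilon_u/\epsilon_l}$.

\subsection{Simplified Main Result}

Suppose that $M\ge2d+1$ and that the orbits of period less than $2M$ are nonresonant (Section~\ref{sec:orbits}). Let $h$ be a polynomial on $\RR^N$ of degree $8M(M+1)$ with independent standard Gaussian coefficients. We prove that, for $0<\epsilon\le1/2$,
\begin{equation}\label{eq:simple}
\PP\big[\text{distortion of }F\ge1/\epsilon\big]\;\asymp\;\epsilon^{\min(M-2d,\;\beta)} .
\end{equation}
The implied constants depend on the system and on $M$. When $M-2d=\beta\ge2$, our upper bound has an extra factor $\log(1/\epsilon)$.

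The number $\beta$ is defined in Section~\ref{sec:beta}. It is infinite if $\phi$ has no periodic points, and it equals $1$ if, for example, $\phi$ has two fixed points. At $M=2d+1$ the probability in \eqref{eq:simple} is of order $\epsilon$ for every nonresonant system. Each further delay raises the exponent by one until it reaches $\beta$, and there it stays.

\section{Background and Related Work}

\subsection{The Stable Takens Theorem}\label{sec:old}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Fix smooth basis functions $h_1,\dots,h_P$ such that the row vector $H=(h_1,\dots,h_P)$ embeds $\A$ in $\RR^P$. Let $X_M(x)$ be the $M\times P$ matrix with rows $H(\psi^mx)$, $0\le m<M$. The delay-coordinate map of $\sum_p\alpha_ph_p$ is then $x\mapsto X_M(x)\alpha$. Let $\Sec_M$ be the closure of the set of normalized secants
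\[
\frac{X_M(x)-X_M(y)}{\|X_M(x)-X_M(y)\|},\qquad x\ne y,
\]
and define
\begin{equation}\label{eq:defs}
\ell_M(\alpha)=\min_{Z\in\Sec_M}\|Z\alpha\|,\qquad
u_M(\alpha)=\max_{Z\in\Sec_M}\|Z\alpha\|,\qquad
\kappa_M=\frac{u_M}{\ell_M},\qquad
\SR_M=\min_{Z\in\Sec_M}\frac1{\sigma_1(Z)^{2}} .
\end{equation}
We set $\kappa_M=\infty$ if $\ell_M=0$. The number $\SR_M\le M$ is the \emph{stable rank} of the system.

The ratio $\kappa_M$ is the distortion relative to the \emph{trajectory metric} $\|X_M(x)-X_M(y)\|$. For fixed $M$ this metric is equivalent to $\|x-y\|$. Hence $\epsilon_l\asymp\ell_M^2$ and $\epsilon_u\asymp u_M^2$ with constants independent of $\alpha$, and explicit values of these constants are given in~\cite{EYWR}. In the form reached in its proof, the main theorem of that paper reads as follows.

\begin{thm}[\textbf{Stable Takens theorem} {\cite[Theorem 3.1 and Appendix A]{EYWR}}]\label{thm:old}
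Let $\alpha$ have i.i.d.\ entries with mean zero, variance one, and subgaussian norm $\theta$. Put
\[
\Delta^2=\sqrt d\;\frac{\operatorname{vol}(X_M(\A))^{1/d}}{\operatorname{reach}(X_M(\A))},
\]
and assume that $\Delta$ exceeds a suitable absolute constant.\footnote{In \cite[Lemma A.1]{EYWR} the volume of $X_M(\A)$ is then bounded in terms of that of $\A$. This step appears to need a correction for $d\ge2$: if $\phi$ and $H$ are identity maps, the ratio of volumes is $M^{d/2}$ rather than $M^{1/2}$. We do not use it.} If $\delta,\rho\in(0,1)$ and
\begin{equation}\label{eq:oldcond}
\SR_M\ge C_\theta\,\delta^{-2}\big[d\log(\Delta\,\SR_M)+\log(1/\rho)\big],
\end{equation}
then $1-\delta\le\ell_M^2\le u_M^2\le1+\delta$ with probability at least $1-\rho$.
\end{thm}

\subsection{Related Work}

The closest work is~\cite{EYWR} and its precursor~\cite{YEWR}. Linear systems were treated by Yap and Rozell~\cite{YR} and, with nonuniform sampling, by Ng and Kutz~\cite{NK}. Choi~\cite{Choi} bounds the separation that a fixed, already stable delay map retains when coordinates are erased at random. Bara\'nski, Gutman, and \'Spiewak~\cite{BGS} use fewer delays by discarding a null set of states, and in that setting \'Spiewak~\cite{Spiewak} obtains an inverse that is Lipschitz at almost every point. Qualitative theorems for several sensors appear in~\cite{DS}. To our knowledge, the tail of the global distortion has not been determined before.

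Our proofs use several known ideas. The combination of nets with volume estimates in the coefficient space is from~\cite{SYC}, as is the computation of ranks along orbits. Vandermonde matrices at periodic points go back to Takens~\cite{Takens}; see also~\cite{YR,AH}. We use Poincar\'e's normal form to finite order~\cite{Arnold} and the Warren and Pollack--Roy bound on sign patterns~\cite{Matousek}. The principle that the tail of a condition number reflects the codimension of the ill-posed problems is familiar from Demmel~\cite{Demmel}.

The new step is the estimate near periodic orbits. There the secant matrices lose rank, and a union bound over a net of fixed mesh gives nothing. We expand the secant matrices in approximate eigenfunctions of $f\mapsto f\circ\psi$, and we adapt the net to the sizes of the $M+1$ largest terms.

\subsection{Periodic Orbits}\label{sec:orbits}

Periods are always minimal periods. The \emph{multipliers} of an orbit of period $p$ through $z$ are the $d$ eigenvalues of $D\psi^p(z)$, listed with multiplicity.

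\begin{definition}[\textbf{Nonresonance}]
The map $\phi$ is \emph{$M$-nonresonant} if the following holds for any one orbit, and for any two distinct orbits, of period less than $2M$. Their $d$ or $2d$ multipliers $\lambda_i$ satisfy no relation $\prod_i\lambda_i^{n_i}=1$ with integers $n_i$ such that $0<\sum_i|n_i|\le4M(2M+1)$.
\end{definition}

This condition makes the fixed points of $\psi^n$ nondegenerate for $n<2M$. So the set $\Pi$ of points of period less than $2M$ is finite, and the condition is open. It is also dense among $C^\infty$ diffeomorphisms. Indeed, by the Kupka--Smale theorem~\cite{PdM} we may assume that the short orbits are hyperbolic. A small perturbation near one point of each orbit then moves the matrices $D\psi^p(z)$ freely, while each of the finitely many relations confines them to a proper algebraic subset.

For flows, suppose that there are countably many closed orbits and finitely many equilibria, and that the eigenvalues at the equilibria are jointly linearly independent over $\mathbb{Q}$. For all but countably many $T$, the equilibria are the only periodic points of the time-$T$ map, and this map is $M$-nonresonant for every $M$.

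\section{Main Result}

\subsection{Measurement Apparatus}

We allow $L\ge1$ sensors, all in the span $\mathcal H$ of the basis functions. Their coefficients form the columns of $\alpha\in\RR^{P\times L}$, and the delay-coordinate map is $x\mapsto X_M(x)\alpha\in\RR^{M\times L}$. The definitions \eqref{eq:defs} are unchanged. The setting of~\cite{EYWR} is $L=1$. We make two assumptions.

\begin{enumerate}
\item[B1.] At any $4M$ distinct points of $\A$, every choice of jets of order $2M+1$ is attained by a function in $\mathcal H$.
\item[B2.] The random matrix $\alpha$ has a density that is at most a constant times $(1+\|\alpha\|)^{-PL-1}$, and at least a positive constant on some ball about the origin.
\end{enumerate}

Assumption B1 implies that $H$ is an embedding. It holds if $\mathcal H$ contains the polynomials of degree at most $8M(M+1)$. To see this, fix one of the points. For each of the others, take an affine function that vanishes there but not at the fixed one, and raise it to the power $2M+2$. The product of these powers, times a suitable polynomial of degree at most $2M+1$, has any prescribed jet at the fixed point and zero jets at the others. Assumption B2 holds for standard Gaussian coefficients and for coefficients uniform on a centered cube.

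\subsection{Periodic Rank}\label{sec:beta}

\begin{definition}[\textbf{Periodic rank}]\label{def:beta}
The \emph{periodic rank} $\beta$ of $\phi$ is the least of the following numbers, and is $\infty$ if $\phi$ has no periodic points:
\begin{itemize}
\item $1$, if $\phi$ has two fixed points, or a fixed point with a real multiplier;
\item $2$, if $\phi$ has a fixed point;
\item $p-p/q$ for each period $p\ge2$ of $\phi$, where $q$ is the least prime factor of $p$.
\end{itemize}
\end{definition}

The next observation, proved in Appendix~\ref{app:rank}, explains the name.

\begin{prop}\label{prop:rank}
For every $M$ and every embedding $H$, the set $\Sec_M$ contains a matrix of rank at most $\beta$. In particular, $\SR_M\le\min(M,\beta)$.
\end{prop}

\subsection{Main Result}

\begin{thm}[\textbf{Stable Takens theorem without stable rank}]\label{thm:main}
Let $\A$ be a compact smooth $d$-dimensional submanifold of $\RR^N$ without boundary, and let $\phi$ be a smooth $M$-nonresonant diffeomorphism of $\A$. Assume B1 and B2. Suppose that $LM\ge2d+1$, and put
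\[
\gamma=\min(LM-2d,\;L\beta),\qquad
\iota=\begin{cases}1&\text{if }LM-2d=L\beta\ge2,\\0&\text{otherwise.}\end{cases}
\]
There are constants $c,C>0$, depending on $\A,\phi,H,M,L$ and the density of $\alpha$, such that for all $\epsilon\in(0,1/2]$,
\begin{align}
c\,\epsilon^{\gamma}&\le\PP\big[\ell_M\le\epsilon\big]\le\PP\Big[\inf_{M'\ge M}\ell_{M'}\le\epsilon\Big]\le C\,\epsilon^{\gamma}\log^{\iota}(1/\epsilon),\label{eq:main1}\\
c\,\epsilon^{\gamma}&\le\PP\big[\kappa_M\ge1/\epsilon\big]\le\PP\Big[\sup_{M'\ge M}\kappa_{M'}\ge1/\epsilon\Big]\le C\,\epsilon^{\gamma}\log^{\iota}(1/\epsilon).\label{eq:main2}
\end{align}
If instead $LM\le2d$, the delay-coordinate map fails to be injective with positive probability.
\end{thm}

The proof is in Appendix~\ref{app:main}. Since $\sqrt{\epsilon_u/\epsilon_l}\asymp\kappa_M$, the case $L=1$ gives \eqref{eq:simple}.

\subsection{Observations and Interpretation}

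\begin{rem}[\textbf{Comparison with Theorem~\ref{thm:old}}]
By Proposition~\ref{prop:rank}, condition \eqref{eq:oldcond} fails unless both $M$ and $\beta$ are large compared with $d$. It also never certifies a failure probability below $\exp(-\SR_M/C_\theta)$. Theorem~\ref{thm:main} applies from $2d+1$ delays on, for every value of $\beta$ and at every confidence level. When $\iota=0$, it bounds the distortion by $C\rho^{-1/\gamma}$ with probability $1-\rho$, and this order is optimal as $\rho\to0$. In exchange, it needs nonresonance, B1, and B2, and it does not assert that the distortion is close to one.
\end{rem}

\begin{rem}[\textbf{Fixed points}]
Fixed points are described in~\cite{EYWR} as leading to very poor embeddings. Under our hypotheses the loss can be stated exactly. With one sensor and $\beta=1$, the distortion exceeds $1/\epsilon$ with probability of order $\epsilon$. It is therefore finite almost surely but has infinite mean.
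\end{rem}

\begin{rem}[\textbf{Long windows}]
The upper bounds hold for all $M'\ge M$ on a single event, although the hypotheses involve only $M$. This uniformity concerns the trajectory metric. For a chaotic system the Euclidean distortion can still grow with $M'$, because the trajectory metric itself departs from the Euclidean one.
\end{rem}

\begin{rem}[\textbf{Delays and sensors}]
In the qualitative theory, delays and sensors enter only through the number $LM$ of readings. The same is true of the exponent $\gamma$ for aperiodic systems. With periodic orbits, more delays cannot raise $\gamma$ above $L\beta$, whereas each new sensor raises this ceiling by $\beta$.
\end{rem}

\begin{rem}[\textbf{Resonance}]
Some condition on the multipliers is necessary. If $d\ge2$ and $D\psi$ is a multiple of the identity at a fixed point, no scalar delay-coordinate map is an immersion there. Our condition is stronger than this example demands. In particular, it excludes volume-preserving maps that have an orbit of period less than $2M$.
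\end{rem}

\subsection{Extensions to Arbitrary Bases and Strange Attractors}\label{sec:ext}

Now let $\A$ be any set with at least two points, $\psi$ any bijection of $\A$, and $H:\A\to\RR^P$ any injective map, and take $L=1$. For real $k\ge1$, define the \emph{spread energy} $\SE_k$ as the largest $S\in[0,1]$ such that
\begin{equation}\label{eq:spread}
\sum_j\min\big(\sigma_j(Z)^2,\;S/k\big)\ge S\qquad\text{for every }Z\in\Sec_M .
\end{equation}
If $k\le\SR_M$, then $\SE_k=1$. For integer $k$ we also have
\begin{equation}\label{eq:tail}
\SE_k\ge\min_{Z\in\Sec_M}\;\sum_{j\ge k}\sigma_j(Z)^2 .
\end{equation}
Indeed, let $S$ be the right side. If $\sigma_k(Z)^2\ge S/k$, the first $k$ terms of \eqref{eq:spread} add up to $S$. Otherwise the terms with $j\ge k$ are not truncated and add up to at least $S$.

\begin{thm}[\textbf{Stable Takens theorem under a spread energy condition}]\label{thm:ext}
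Suppose that $D\ge1$, $\Delta\ge3$, and that $\Sec_M$ contains an $s$-net of size at most $(\Delta/s)^D$ for every $s\in(0,1]$. Let $\alpha$ have independent entries with mean zero, variance one, and subgaussian norm at most $\theta$. Let $\delta,\rho\in(0,1)$ and $k\ge1$ satisfy $\SE_k>0$ and
\begin{equation}\label{eq:extcond}
k\ge C_\theta\,\delta^{-2}\big[D\log(\Delta k/\SE_k)+\log(1/\rho)\big],
\end{equation}
where $C_\theta$ depends only on $\theta$. Then, with probability at least $1-\rho$,
\[
(1-\delta)\,\SE_k\le\ell_M^2\le u_M^2\le1+\delta\max(1,\,k/\SR_M).
\]
On the same event, these bounds hold for $\ell_{M'}^2$ and $u_{M'}^2$ for every multiple $M'$ of $M$, and they hold up to a factor $2$ for every $M'\ge M$.
\end{thm}

The proof, in Appendix~\ref{app:ext}, applies a standard chaining argument after truncating singular values. The covering hypothesis is verified in~\cite{EYWR} with $D=4d$ for manifolds (using~\cite{EW}), and with $D$ proportional to the tangent dimension for the strange attractors considered there. Taking $k=\SR_M$ therefore recovers Theorem~\ref{thm:old} and the corresponding estimate for strange attractors. By \eqref{eq:tail}, however, a few dominant singular values no longer invalidate the lower bound.

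\section{Examples}

In both examples we take $L=1$ and assume B1 and B2.

\subsection{Quasiperiodic and Mode-Locked Motion}

An irrational rotation of the circle has no periodic points, so $\gamma=M-2$ for every $M\ge3$. Consider instead an $M$-nonresonant, orientation-preserving circle diffeomorphism with rotation number $1/5$. All its periodic orbits have period $5$, so $\beta=4$. For $M=3,4,5,6,7,\dots$ the exponents are $1,2,3,4,4,\dots$, with a possible logarithm at $M=6$ only. Rotation number $1/6$ gives $\beta=3$. A longer period can thus give a heavier tail.

\subsection{A Chaotic Map of the Torus}

The automorphism $(x_1,x_2)\mapsto(2x_1+x_2,\,x_1+x_2)$ of the two-torus has a saddle fixed point, which persists under small perturbations. Every nearby diffeomorphism therefore has $\beta=1$. Its stable rank is $1$ for every basis and every $M$, so Theorem~\ref{thm:old} does not apply. An open and dense set of these diffeomorphisms is $5$-nonresonant. For each of those, five delays give distortion $O(1/\rho)$ with probability $1-\rho$. In the trajectory metric, the same bound holds for all longer windows simultaneously.

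\section{Conclusions and Open Problems}

For nonresonant dynamics and interpolating bases, stable delay embedding needs neither a large stable rank nor more than $2d+1$ delays. The tail of the distortion is set by the number of readings beyond $2d$ and by the periodic rank. Three questions remain.
\begin{itemize}
\item When $LM-2d=L\beta\ge2$, we have not decided whether the logarithm in Theorem~\ref{thm:main} is present.
\item The exponent for resonant systems, including volume-preserving maps with short orbits, is not determined here.
\item Our constants depend on inverses of Vandermonde matrices and on the interpolation in B1. Their dependence on the sampling interval would be useful in choosing that interval.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:main} (Stable Takens Theorem without Stable Rank)}\label{app:main}

Throughout, $c$ and $C$ are positive constants that may depend on the data of the theorem. They do not depend on $\epsilon$, on the points under consideration, or on the dyadic scales introduced below. We write $X=X_M$ and let $\mathbb B$ be the closed unit ball of $\RR^{P\times L}$. We use two tools.

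\begin{prop}[{\cite[Theorem 6.2.1]{Matousek}}]\label{prop:signs}
Let $q_1,\dots,q_n$ be real polynomials of degree at most $g$ on $\RR^m$, where $n\ge m\ge2$ and $g\ge1$. The vector $(\operatorname{sign}q_1,\dots,\operatorname{sign}q_n)\in\{-1,0,1\}^n$ takes at most $(50gn/m)^m$ values.
\end{prop}

\begin{lemma}\label{lem:vol}
Let $B\in\CC^{n\times P}$ have rows $B_1,\dots,B_n$ and satisfy $\sigma_n(B)\ge c_1>0$. The set of $\alpha\in\mathbb B$ with $\|B_j\alpha\|\le\epsilon_j$ for all $j$ has volume at most $C(c_1,P,L)\prod_j\epsilon_j^L$.
\end{lemma}

\begin{proof}
It suffices to treat one column of $\alpha$. By the Cauchy--Binet formula, some $n\times n$ minor of $B$ has modulus at least $c$. By multilinearity, we can replace each row by either its real or its imaginary part so that this minor still has modulus at least $2^{-n}c$. Since $\alpha$ is real, the new rows obey the same inequalities. Fix the other $P-n$ coordinates of $\alpha$ and change variables in the remaining $n$.
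\end{proof}

\subsection{Reduction to a local volume estimate}\label{app:reduce}

Let $M'\ge M$. Cover $\{0,\dots,M'-1\}$ by consecutive disjoint windows of length $M$, adding the window that ends at $M'-1$ if necessary. Every index is covered once or twice. The rows of $X_{M'}(x)-X_{M'}(y)$ in the window starting at $m$ form the matrix $X(\psi^mx)-X(\psi^my)$. Summing squared norms over the windows gives
\begin{equation}\label{eq:blocks}
\ell_{M'}^2\ge\tfrac12\,\ell_M^2,\qquad u_{M'}^2\le2\,u_M^2 ,
\end{equation}
and the factors $2$ are absent if $M$ divides $M'$. So it is enough to prove the upper bounds for $\ell_M$ and $\kappa_M$.

Put $\Psi(\epsilon)=\epsilon^\gamma\log^\iota(1/\epsilon)$. We will show that
\begin{equation}\label{eq:volgoal}
\operatorname{vol}\{\alpha\in\mathbb B:\ell_M(\alpha)\le\epsilon\}\le C\,\Psi(\epsilon).
\end{equation}
This implies the upper bounds. Since $u_M\le\|\alpha\|$, the events $\{\ell_M\le\epsilon\}$ and $\{\kappa_M\ge1/\epsilon\}$ both lie in $\{\ell_M\le\epsilon\max(1,\|\alpha\|)\}$. By homogeneity, the part of this set in $2^j\mathbb B$ has volume at most $C2^{jPL}\Psi(\epsilon)$ for $j\ge0$. The density is bounded, and is at most $C2^{-j(PL+1)}$ outside $2^{j-1}\mathbb B$, so the sum over $j$ converges.

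To localize, take $(z,z')\in\A\times\A$. Fix smooth coordinates centered at $z$ and at $z'$, the same ones if $z=z'$. Identify $x$ near $z$ and $y$ near $z'$ with their coordinates. Put $r=\max(\|x\|,\|y\|)$ and restrict to $r\le r_0$, where $r_0<1$ is small. We parametrize these pairs by $t\in\RR^{2d}$ in the following \emph{charts}.
\begin{itemize}
\item If $z\ne z'$, let $t=(x,y)$ and $Z(t)=X(x)-X(y)$.
\item If $z=z'$, write $x=y+sv$, with $s>0$ and $v$ on a face of the cube $[-1,1]^d$. Each face gives one chart, in which $t$ consists of $y$, $s$, and the $d-1$ free coordinates of $v$. Let
\begin{equation}\label{eq:divided}
Z(t)=\frac{X(x)-X(y)}{s}=\int_0^1DX(y+\tau sv)\,v\;d\tau .
\end{equation}
\end{itemize}
In each chart $Z$ is bounded and Lipschitz. Finitely many of these neighborhoods cover $\A\times\A$. If $\ell_M(\alpha)\le\epsilon$, then $\|Z(t)\alpha\|\le C\epsilon$ for some $t$ in one of their charts. It therefore suffices to prove that, for each $(z,z')$, some $r_0>0$, and each chart,
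\begin{equation}\label{eq:local}
\operatorname{vol}\{\alpha\in\mathbb B:\ \|Z(t)\alpha\|\le\epsilon\text{ for some }t\}\le C\,\Psi(\epsilon).
\end{equation}

\subsection{Pairs outside $\Pi\times\Pi$}

By symmetry, suppose $z\notin\Pi$, so that the points $\psi^mz$, $0\le m<M$, are distinct. We claim that $\sigma_M(Z(t))\ge c$ when $r_0$ is small. By compactness it is enough to check that $Z$ has rank $M$ at $r=0$.

If $z=z'$, the rows at $r=0$ are derivatives of $H$ in nonzero directions at $M$ distinct points. They are independent by B1.

If $z\ne z'$, then by B1 a linear relation among the rows, with coefficients $c_m$, gives an identity of signed measures
\[
\sum_{m<M}c_m\,\delta_{\psi^mz}=\sum_{m<M}c_m\,\delta_{\psi^mz'} .
\]
If $z$ and $z'$ have different orbits, both sides vanish and all $c_m$ are zero. Otherwise $z'=\psi^jz$, and the support of the left side is invariant under $\psi^j$. If $z$ is not periodic, this finite support must be empty. If $z$ has period $p\ge2M$, a nonempty support contains a coset of a nontrivial subgroup of $\mathbb Z/p\mathbb Z$. Every such coset meets $[p/2,\,p-1]$, whereas the support lies in $[0,M-1]$. So again all $c_m$ are zero, which proves the claim.

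Now take an $\epsilon$-net of the parameters with at most $C\epsilon^{-2d}$ points. Each $\alpha$ in \eqref{eq:local} satisfies $\|Z(t')\alpha\|\le C\epsilon$ at some net point $t'$. By Lemma~\ref{lem:vol}, the volume is at most $C\epsilon^{LM-2d}\le C\Psi(\epsilon)$.

\subsection{Pairs in $\Pi\times\Pi$}

For $\mu\in\CC$, let $V_\mu$ be the column vector $(1,\mu,\dots,\mu^{M-1})$. Put $b=\min(\beta,M)$. Then $\gamma=\min(LM-2d,\,Lb)$, and $LM-2d=Lb$ holds exactly when $LM-2d=L\beta$. The next lemma is proved in Appendix~\ref{app:expansion}.

\begin{lemma}\label{lem:exp}
Let $z,z'\in\Pi$ and let $r_0$ be small. In each chart,
\begin{equation}\label{eq:exp}
Z(t)=\sum_{\mu\in\Lambda}w_\mu(t)\,V_\mu\,a_\mu+E(t).
\end{equation}
Here $\Lambda\subset\CC$ is a finite set with more than $M$ elements, the weights $w_\mu$ are complex polynomials in $t$, and the constant rows $a_\mu\in\CC^{1\times P}$ are linearly independent. The remainder satisfies
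\begin{equation}\label{eq:rem}
\|E(t)\|\le C\,r(t)^{2M+1},\qquad
\|E(t)-E(t')\|\le C\max\big(r(t),r(t')\big)^{2M}\,\|t-t'\| .
\end{equation}
For each $t$, list $\Lambda$ as $\mu_1,\mu_2,\dots$ in order of decreasing $|w_\mu(t)|$, breaking ties by a fixed rule, and put $\eta=|w_{\mu_{M+1}}(t)|$. Then:
\begin{enumerate}
\item[(i)] $\eta\ge c\,r^{2M}$;
\item[(ii)] $|w_{\mu_b}|\ge c$;
\item[(iii)] if $M=2d+1$, then $\eta\le C\,|w_{\mu_2}|^{3/2}$.
\end{enumerate}
\end{lemma}

There are finitely many orderings of $\Lambda$, so we may restrict to the parameters $t$ that share one ordering. Abbreviate $w_n=w_{\mu_n}$ and $a_n=a_{\mu_n}$. The Vandermonde matrix $V=[V_{\mu_1}\cdots V_{\mu_M}]$ is invertible and does not depend on $t$. For $n\le M$, row $n$ of $V^{-1}Z(t)$ equals $w_n(t)a_n+Q_n(t)$, where $Q_n(t)$ is row $n$ of
\begin{equation}\label{eq:Q}
\sum_{m>M}w_m(t)\,V^{-1}V_{\mu_m}a_m+V^{-1}E(t).
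\end{equation}
By (i) and \eqref{eq:rem},
\begin{equation}\label{eq:Qbound}
\|E(t)\|\le Cr\eta,\qquad\|Q_n(t)\|\le C\eta .
\end{equation}

\paragraph{Parameters with $\eta\le\epsilon$.}
If $\alpha\in\mathbb B$ and $\|Z(t)\alpha\|\le\epsilon$, then \eqref{eq:Qbound} and (ii) give $\|a_n\alpha\|\le C\epsilon$ for $n\le b$. This condition does not involve $t$. By Lemma~\ref{lem:vol}, it defines a set of volume at most $C\epsilon^{Lb}\le C\Psi(\epsilon)$.

\paragraph{Parameters with $\eta>\epsilon$.}
Let $B(t)$ be the $M\times P$ matrix with rows
\[
B_n(t)=a_n+Q_n(t)/w_n(t).
\]
The inequality $\|Z(t)\alpha\|\le\epsilon$ implies
\begin{equation}\label{eq:rows}
\|B_n(t)\alpha\|\le C\epsilon/|w_n(t)|,\qquad n\le M .
\end{equation}
Let $A$ be the matrix whose rows are all the $a_m$, in order. It has full row rank. By \eqref{eq:Q}, \eqref{eq:Qbound}, and $|w_n|\ge\eta$, we have $B(t)=[\,I_M\ \ J(t)\,]A+O(r)$ for some matrix $J(t)$. The first term has $M$-th singular value at least $\sigma_{|\Lambda|}(A)>0$. After decreasing $r_0$ we therefore have
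\begin{equation}\label{eq:sigmaB}
\sigma_M(B(t))\ge c .
\end{equation}

Divide the parameters into \emph{classes} according to the integer powers of two $W,W_1,\dots,W_M$ with
\[
W\le\eta<2W,\qquad W_n\le|w_n|<2W_n\quad(n\le M).
\]
Then $\epsilon/2<W\le C$ and $W_n\ge W$. Fix a class, put $W_m=W$ for $m>M$, and let $\tau=\epsilon/W<2$.

Consider the coordinates of $t$, together with the real and imaginary parts of all the $w_m/W_m$. These are boundedly many polynomials $q$ of bounded degree on $\RR^{2d}$, and $|q|\le C$ on the class. Split the class into \emph{cells} according to the signs of all the polynomials $q-j\tau$, for integers $|j|\le C/\tau+1$. By Proposition~\ref{prop:signs}, which does not depend on the coefficients, there are at most $C\tau^{-2d}$ cells.

If $t$ and $t'$ lie in one cell, then $\|t-t'\|\le C\tau$ and $|w_m(t)-w_m(t')|\le2\tau W_m$ for all $m$. By (i), $r^{2M}\le CW$ throughout the class. Hence \eqref{eq:rem} and \eqref{eq:Q} give, for $n\le M$,
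\[
\|Q_n(t)-Q_n(t')\|\le C\tau W,\qquad
\Big|\frac1{w_n(t)}-\frac1{w_n(t')}\Big|\le\frac{2\tau}{W_n}.
\]
Since $\|Q_n\|\le CW$ and $\tau W=\epsilon$, it follows that
\[
\|B_n(t)-B_n(t')\|\le C\epsilon/W_n .
\]
So if $\alpha\in\mathbb B$ satisfies \eqref{eq:rows} anywhere in a cell, then $\|B_n(t')\alpha\|\le C\epsilon/W_n$ for all $n\le M$ at one fixed point $t'$ of that cell. By \eqref{eq:sigmaB} and Lemma~\ref{lem:vol}, the class contributes to \eqref{eq:local} at most
\begin{equation}\label{eq:class}
C\Big(\frac W\epsilon\Big)^{2d}\prod_{n=1}^M\Big(\frac{\epsilon}{W_n}\Big)^{L}
=C\Big(\frac\epsilon W\Big)^{LM-2d}\prod_{n=1}^M\Big(\frac{W}{W_n}\Big)^{L}.
\end{equation}

We sum first over $W_1,\dots,W_M$. The sum of $(W/W_n)^L$ over the powers of two $W_n\ge W$ is at most $2$. For $n\le b$ we have $W_n\ge c$ by (ii), and the sum is at most $CW^L$. The total contribution is thus at most
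\begin{equation}\label{eq:sumW}
C\sum_{\epsilon/2<W\le C}\Big(\frac\epsilon W\Big)^{LM-2d}W^{Lb},
\end{equation}
where $W$ runs over powers of two. If $LM-2d\ne Lb$, this geometric sum is at most $C\epsilon^\gamma$. If $LM-2d=Lb$, it is at most $C\epsilon^\gamma\log(1/\epsilon)$.

It remains to remove the logarithm when $LM-2d=Lb=1$, that is, when $L=b=1$ and $M=2d+1$. In this case (iii) gives $W_2\ge cW^{2/3}$. The sum over $W_2$ in \eqref{eq:class} is then at most $CW^{1/3}$, and \eqref{eq:sumW} improves to $C\epsilon\sum_WW^{1/3}\le C\epsilon$. This proves \eqref{eq:local}, and with it the upper bounds in \eqref{eq:main1} and \eqref{eq:main2}.

\subsection{Lower bounds}

By monotonicity it suffices to treat small $\epsilon$. Let $\mathbb B_0$ be an open ball about the origin on which the density is bounded below. We will find $\alpha_0\in\mathbb B_0$ with $u_M(\alpha_0)>0$ such that each small fixed neighborhood of $\alpha_0$ contains a set of volume at least $c\epsilon^\gamma$ on which $\ell_M\le C\epsilon$. Since $u_M\ge c$ near $\alpha_0$, both lower bounds follow after rescaling $\epsilon$.

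\paragraph{The case $\gamma=LM-2d$.}
As $\Pi$ is finite, there is a pair $t_0=(x_0,y_0)$ for which the $2M$ points $\psi^mx_0,\psi^my_0$, $0\le m<M$, are distinct. For $t=(x,y)$ near $t_0$, put
\[
G(\alpha,t)=(X(x)-X(y))\alpha\in\RR^{LM},
\]
and split $G=(G_1,G_2)$ with $G_1\in\RR^{2d}$. By B1, the values and differentials of all the sensors at these $2M$ points can be prescribed freely. So $\partial_\alpha G$ is onto at $t_0$, and there is an $\alpha_0$ such that, at $(\alpha_0,t_0)$,
\[
G=0,\qquad\partial_tG_1\text{ is invertible},\qquad\partial_tG_2=0 .
\]
After scaling, $\alpha_0\in\mathbb B_0$, and clearly $u_M(\alpha_0)>0$. The implicit function theorem gives a smooth $t(\alpha)$ near $\alpha_0$ with $t(\alpha_0)=t_0$ and $G_1(\alpha,t(\alpha))=0$. The map $g(\alpha)=G_2(\alpha,t(\alpha))$ vanishes at $\alpha_0$, where its derivative $\partial_\alpha G_2$ is onto. Hence the set $\{\|g\|\le\epsilon\}$ has volume at least $c\epsilon^{LM-2d}$ near $\alpha_0$. On this set $\ell_M\le C\epsilon$.

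\paragraph{The case $\gamma=L\beta$.}
Here $\beta<M$. The matrix $Z_*\in\Sec_M$ constructed in Appendix~\ref{app:rank} has rank at most $\beta$. Its rows are linear combinations of the values and first derivatives of $H$ at no more than $2\beta$ points. By B1, choose $\alpha_0\in\mathbb B_0$ whose sensors have zero $1$-jets at these points and are nonzero at one further point. Then $Z_*\alpha_0=0$ and $u_M(\alpha_0)>0$. The subspace $\{\alpha:Z_*\alpha=0\}$ has codimension at most $L\beta$, so its $\epsilon$-neighborhood has volume at least $c\epsilon^{L\beta}$ near $\alpha_0$. On this neighborhood $\ell_M\le\|Z_*\alpha\|\le\epsilon$.

\paragraph{Too few readings.}
If $LM\le2d$, take $t_0$ and $G$ as in the first case. Choose $\alpha_0\in\mathbb B_0$ so that $G=0$ and $\partial_tG$ is onto at $(\alpha_0,t_0)$. For every $\alpha$ near $\alpha_0$, the equation $G(\alpha,t)=0$ has a solution near $t_0$, so the delay-coordinate map is not injective. This completes the proof of Theorem~\ref{thm:main}.

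\section{Proof of Lemma~\ref{lem:exp}}\label{app:expansion}

Put $K=2M+1$. We write $f\equiv g$ if two complex functions have the same $K$-jets at the periodic points under discussion.

\paragraph{Eigenfunctions along one orbit.}
Let $z_n=\psi^nz$, $0\le n<p$, be the orbit of $z$, with multipliers $\lambda_1,\dots,\lambda_d$. By nonresonance, the numbers $\lambda^k=\prod_i\lambda_i^{k_i}$ are distinct as $k$ runs over the multi-indices with $|k|\le K$. In particular, $D\psi^p(z)$ is diagonal in suitable complex linear coordinates. The operator $f\mapsto f\circ\psi^p$ on $K$-jets at $z$ is triangular in the monomials of these coordinates, with the distinct diagonal entries $\lambda^k$. So there are polynomials $\zeta_1,\dots,\zeta_d$ that vanish at $z$, have these coordinates as their linear parts, and satisfy $\zeta_i\circ\psi^p\equiv\lambda_i\zeta_i$. We choose conjugate polynomials for conjugate multipliers.

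Fix $\nu_i$ with $\nu_i^p=\lambda_i$. Near $z_n$, $0<n<p$, define $\zeta_i$ as the Taylor polynomial of degree $K$ of $\nu_i^n\,\zeta_i\circ\psi^{-n}$ in local coordinates. Then $\zeta_i\circ\psi\equiv\nu_i\zeta_i$ along the whole orbit. For $\omega^p=1$ and $|k|\le K$, define $\xi_{\omega,k}=\omega^n\zeta^k$ near $z_n$. These functions form a basis of the $K$-jets along the orbit, and
\[
\xi_{\omega,k}\circ\psi\equiv\omega\nu^k\,\xi_{\omega,k}.
\]
The \emph{frequencies} $\omega\nu^k$ are distinct, as one sees by taking $p$-th powers.

Expand $H\equiv\sum\xi_{\omega,k}\,a_{\omega,k}$ with constant rows $a_{\omega,k}\in\CC^{1\times P}$. By B1, the map that sends a vector in $\CC^P$ to the jets of the corresponding function is onto. So these rows are linearly independent. The same holds jointly for the rows of two different orbits in $\Pi$, which together have fewer than $4M$ points. Composing with $\psi^m$ for $0\le m<M$ gives
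\begin{equation}\label{eq:Xexp}
X(x)=\sum_{\omega,k}\xi_{\omega,k}(x)\,V_{\omega\nu^k}\,a_{\omega,k}+\Gamma(x),
\end{equation}
where $\Gamma$ is smooth and has zero $K$-jets along the orbit.

\paragraph{The expansion.}
Subtract \eqref{eq:Xexp} at $y$ from \eqref{eq:Xexp} at $x$, and divide by $s$ if $z=z'$. This gives \eqref{eq:exp} with the following weights.
\begin{enumerate}
\item[(a)] If $z'=z$, the frequency $\omega\nu^k$ has weight $w[\zeta^k]$, where $w[f]=(f(y+sv)-f(y))/s$. This is a polynomial in $t$.
\item[(b)] If $z'=z_j$ with $0<j<p$, the frequency $\omega\nu^k$ has weight $\zeta^k(x)-\omega^j\zeta^k(y)$.
\item[(c)] If $z'$ lies on another orbit, mark its data with primes. For $k\ne0$, the frequencies $\omega\nu^k$ and $\omega'\nu'^k$ have weights $\zeta^k(x)$ and $-\zeta'^k(y)$. Each $\omega$ with $\omega^p=1$ or $\omega^{p'}=1$ is a frequency with weight $1$ and row $a_{\omega,0}-a'_{\omega,0}$, where a missing row is read as zero.
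\end{enumerate}
In case (c), an equality $\omega\nu^k=\omega'\nu'^{k'}$ implies $\lambda^{p'k}=\lambda'^{pk'}$. This relation has order at most $(p+p')K\le4MK$, so $k=k'=0$. Hence the listed frequencies are distinct, and their rows are linearly independent.

Within distance $r$ of the orbit, $\|D^j\Gamma\|\le Cr^{K+1-j}$ for $j\le2$. This gives \eqref{eq:rem}, directly in cases (b) and (c), and through the integral formula \eqref{eq:divided} applied to $\Gamma$ in case (a).

Finally, $\zeta=(\zeta_1,\dots,\zeta_d)$ has injective derivative at each $z_n$. It is therefore bi-Lipschitz onto its image in $\CC^d$ when $r_0$ is small. We use this fact in all three estimates.

\paragraph{Proof of (i).}
In case (a), choose $i$ with $|w[\zeta_i]|\ge c$, and choose $j$ such that $|\zeta_j|\ge cr$ at $x$ or at $y$. By symmetry, suppose it is at $x$. The identity
\begin{equation}\label{eq:leibniz}
w[\zeta_j^n\zeta_i]=\zeta_j(x)^n\,w[\zeta_i]+\zeta_i(y)\,w[\zeta_j^n]
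\end{equation}
shows that one of the monomials $\zeta_j^n$ and $\zeta_j^n\zeta_i$ has weight at least $cr^n$ in modulus. Taking $n=0,2,\dots,2M$ gives $M+1$ monomials of distinct degrees at most $K$, each with weight at least $cr^{2M}$ in modulus.

In case (b), $\omega=e^{2\pi\mathrm i/p}$ satisfies $\omega^j\ne1$. So $\zeta^k(x)$ and $\zeta^k(y)$ are fixed linear combinations of the weights at $\nu^k$ and $\omega\nu^k$. In case (c), $\zeta^k(x)$ and $-\zeta'^k(y)$ are themselves weights for $k\ne0$. In both cases some coordinate function has modulus at least $cr$ at $x$ or at $y$. Its powers $1,\dots,M+1$ give $M+1$ distinct frequencies whose weights have modulus at least $cr^{M+1}\ge cr^{2M}$.

\paragraph{Proof of (ii).}
We find at least $\beta$ weights of modulus at least $c$. In case (a), the $p$ frequencies $\omega\nu_i$ all have the weight $w[\zeta_i]$ chosen above. This suffices unless $p=1$ and $\beta=2$. In that event $\lambda_i$ is not real, and $\overline{\zeta_i}$ supplies a second weight of the same modulus.

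In case (b), the constant weight $1-\omega^j$ is nonzero for $p-\gcd(p,j)\ge\beta$ values of $\omega$. In case (c), at least $\max(p,p')$ weights equal $1$. This number exceeds $\beta$ if it is at least $2$. Otherwise there are two fixed points and $\beta=1$.

\paragraph{Proof of (iii).}
Put $g=|w_{\mu_2}|$. The weights are bounded, so there is nothing to prove when two of them have modulus at least $c$. By the count just made, only three situations remain: case (b) with $p=2$, case (c) with $p=p'=1$, and case (a) with $p=1$.

In the first two, there is exactly one nonzero weight with $k=0$. There are $2d$ weights with $|k|=1$, and the largest has modulus at least $cr$. All other weights are $O(r^2)$. Since $\eta$ is the $(2d+2)$-th largest modulus, we get $g\ge cr$ and $\eta\le Cr^2\le Cg^{3/2}$.

In the third, choose $i$ to maximize $|w[\zeta_i]|$. Monomials of degree at least two have weight $O(r)$. So for small $r_0$ this is the largest weight, and every other weight has modulus at most $g$. Write $x_j=\zeta_j(x)$ and $y_j=\zeta_j(y)$. From
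\[
w[\zeta_i^2]=(x_i+y_i)\,w[\zeta_i],\qquad w[\zeta_i^3]=(x_i^2+x_iy_i+y_i^2)\,w[\zeta_i],
\]
we see that $x_i+y_i$ and $x_iy_i$ are $O(g)$. Hence $|x_i|,|y_i|\le Cg^{1/2}$. For $j\ne i$, identity \eqref{eq:leibniz} with $n=1$, and its counterpart with $x$ and $y$ exchanged, give $|x_j|,|y_j|\le Cg$.

Assign $\zeta_i$ the order $1$ and each other $\zeta_j$ the order $2$, and add orders in products. Expand the weight of a monomial by the rule $w[f_1f_2]=f_1(x)w[f_2]+f_2(y)w[f_1]$. Since $|w[\zeta_i]|\le C$ and $|w[\zeta_j]|\le g$ for $j\ne i$, a monomial of order $n\ge1$ has weight $O(g^{(n-1)/2})$. The monomials of orders $1$ to $3$ are $\zeta_i,\zeta_i^2,\zeta_i^3$, and $\zeta_j,\zeta_i\zeta_j$ for $j\ne i$. There are $2d+1$ of them, and the constant monomial has weight zero. All remaining weights are $O(g^{3/2})$, so $\eta\le Cg^{3/2}$.

\section{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

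We may assume $\beta<\infty$, and we go through the cases of Definition~\ref{def:beta}. If $x$ and $y$ are distinct fixed points, all rows of $X_M(x)-X_M(y)$ are equal.

If $z$ is a fixed point, take $v\ne0$ in a $D\psi(z)$-invariant real subspace of least positive dimension. That dimension is $1$ if there is a real multiplier, and $2$ otherwise. The matrix $DX_M(z)v$ is nonzero and has rows $DH(z)D\psi(z)^mv$, so its rank is at most that dimension. Its normalization is a limit of normalized secants.

If $z$ has period $p\ge2$, put $j=p/q$. The rows of $X_M(z)-X_M(\psi^jz)$ are among the $p$ vectors $H(\psi^mz)-H(\psi^{m+j}z)$, $m\in\mathbb Z/p\mathbb Z$. These vectors sum to zero over each of the $j$ residue classes modulo $j$. So the rank is at most $p-j$, and the construction uses $p\le2(p-j)$ points.

The case that attains $\beta$ gives, after normalization, a matrix $Z_*\in\Sec_M$ of rank at most $\beta$. The last assertion follows from $\sigma_1(Z)^{-2}\le\operatorname{rank}Z$ for $\|Z\|=1$.

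\section{Proof of Theorem~\ref{thm:ext}}\label{app:ext}

Below, $C'$ denotes constants that depend only on $\theta$. By \cite[Theorem 2.1]{RV}, for every fixed real matrix $A$ and every $\tau>0$,
\begin{equation}\label{eq:RV}
\PP\Big[\,\big|\,\|A\alpha\|-\|A\|\,\big|>C'\sigma_1(A)\sqrt\tau\,\Big]\le2e^{-\tau}.
\end{equation}
Put $s=\sqrt{\SE_k/k}\le1$ and $\tau=D\log(\Delta/s)+\log(8/\rho)$, so that $\tau\ge D$. For $j\ge0$, choose a $2^{-j}s$-net $\mathcal N_j\subset\Sec_M$ with $|\mathcal N_j|\le e^{(j+1)\tau}$. Let $\pi_jZ$ be a point of $\mathcal N_j$ nearest to $Z$.

There are at most $e^{(2j+3)\tau}$ differences $\pi_{j+1}Z-\pi_jZ$, each of norm at most $2^{1-j}s$. Apply \eqref{eq:RV} to each of them with $(3j+4)\tau$ in place of $\tau$, and sum over $j$. Outside an event of probability at most $\sum_j2e^{-(j+1)\tau}\le4e^{-\tau}$,
\begin{equation}\label{eq:chain}
\|(Z-\pi_0Z)\alpha\|\le C's\sqrt\tau\qquad\text{for all }Z\in\Sec_M .
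\end{equation}

For $Z\in\mathcal N_0$, let $\widetilde Z$ have the singular vectors of $Z$ and the singular values $\min(\sigma_j(Z),s)$. Then $\|Z\alpha\|\ge\|\widetilde Z\alpha\|$ and $\sigma_1(\widetilde Z)\le s$. By \eqref{eq:spread}, $\|\widetilde Z\|^2\ge\SE_k$. Apply \eqref{eq:RV} to $\widetilde Z$ and to $Z$ with $2\tau$ in place of $\tau$. Outside a second event of probability at most $4e^{-\tau}$,
\begin{equation}\label{eq:net}
\sqrt{\SE_k}-C's\sqrt\tau\le\|Z\alpha\|\le1+C'\sqrt{\tau/\SR_M}\qquad\text{for all }Z\in\mathcal N_0 .
\end{equation}

The two exceptional events have total probability at most $8e^{-\tau}\le\rho$. If $C_\theta$ is large enough, \eqref{eq:extcond} gives $C'\sqrt{\tau/k}\le\delta/8$. Combining \eqref{eq:chain} and \eqref{eq:net}, we obtain for every $Z\in\Sec_M$
\[
\Big(1-\frac\delta4\Big)\sqrt{\SE_k}\le\|Z\alpha\|\le1+\frac\delta4\sqrt{\max(1,k/\SR_M)} .
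\]
Squaring gives the stated bounds. The assertion about $M'\ge M$ follows from \eqref{eq:blocks}, whose proof uses no smoothness.

\begin{thebibliography}{99}

\bibitem{Arnold} V.~I. Arnold. \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}. Springer, 2nd edition, 1988.

\bibitem{AH} J.~Ax{\aa}s and G.~Haller. Model reduction for nonlinearizable dynamics via delay-embedded spectral submanifolds. arXiv:2301.04560, 2023.

\bibitem{BGS} K.~Bara\'nski, Y.~Gutman, and A.~\'Spiewak. A probabilistic Takens theorem. \emph{Nonlinearity}, 33:4940, 2020.

\bibitem{Choi} U~J. Choi. A Takens embedding under stochastic coordinate erasure: topological reconstruction and finite-time prediction. arXiv:2611.35444, 2026.

\bibitem{Demmel} J.~W. Demmel. The probability that a numerical analysis problem is difficult. \emph{Math. Comp.}, 50:449--480, 1988.

\bibitem{DS} E.~R. Deyle and G.~Sugihara. Generalized theorems for nonlinear state space reconstruction. \emph{PLoS ONE}, 6:e18295, 2011.

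\bibitem{EW} A.~Eftekhari and M.~B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. \emph{Appl. Comput. Harmon. Anal.}, 39:67--109, 2015.

\bibitem{EYWR} A.~Eftekhari, H.~L. Yap, M.~B. Wakin, and C.~J. Rozell. Stabilizing embedology: geometry-preserving delay-coordinate maps. \emph{Phys. Rev. E}, 97:022222, 2018. Numbering follows arXiv:1609.06347.

\bibitem{Matousek} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{NK} F.~Ng and J.~N. Kutz. Stable Takens' embedding theorem for non-uniformly-sampled linear systems. arXiv:2608.14001, 2026.

\bibitem{PdM} J.~Palis and W.~de~Melo. \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18(82):1--9, 2013.

\bibitem{SYC} T.~Sauer, J.~A. Yorke, and M.~Casdagli. Embedology. \emph{J. Stat. Phys.}, 65:579--616, 1991.

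\bibitem{Spiewak} A.~\'Spiewak. On the regularity of time-delayed embeddings with self-intersections. arXiv:2505.06712, 2025.

\bibitem{Takens} F.~Takens. Detecting strange attractors in turbulence. In \emph{Dynamical Systems and Turbulence, Warwick 1980}, Lecture Notes in Math. 898, pages 366--381. Springer, 1981.

\bibitem{YEWR} H.~L. Yap, A.~Eftekhari, M.~B. Wakin, and C.~J. Rozell. A first analysis of the stability of Takens' embedding. arXiv:1406.3831, 2014.

\bibitem{YR} H.~L. Yap and C.~J. Rozell. Stable Takens' embeddings for linear dynamical systems. \emph{IEEE Trans. Signal Process.}, 59:4781--4794, 2011.

\end{thebibliography}

\end{document}
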